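# On the Exact Restricted Isometry Constants of Randomly Compressed Tensors with Fixed CP Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much a random linear map can shrink or stretch a tensor of low rank under the *canonical polyadic decomposition* (CPD) model. Earlier analyses of the *restricted isometry property* (R.I.P.) hold up to unspecified constants, and some depend on the conditioning of the latent factors. We compute the limits of both restricted isometry constants of a Gaussian map. The order $N\ge2$ and the rank are fixed, and the dimensions grow in proportion to the number of measurements. The limits are the same for perfectly conditioned tensors and for all tensors of the given rank, and the case $N=2$ covers low-rank matrices. The lower limit also holds for sensing matrices with i.i.d. standardized subgaussian entries. In this regime, uniformly stable recovery is possible exactly when the limiting number of measurements per parameter exceeds two, and the noise amplification grows exponentially near this threshold. The proof combines a Gaussian comparison with a Bayesian construction of extremal tensors.

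## 1 Introduction

Suppose that a signal $x$ is observed through $y=\Phi x+e$, where $\Phi$ has $M$ rows and $e$ is noise. How well $x$ can be recovered depends on how much $\Phi$ distorts the set of admissible signals. If this set is a subspace of dimension $\gamma M$, with $\gamma<1$, and $\Phi$ has i.i.d. $\mathcal N(0,1/M)$ entries, the answer is classical. The extreme values of $\|\Phi x\|/\|x\|$ converge to $1\pm\sqrt\gamma$ [9].

For low-rank matrices and tensors, the corresponding statement is the R.I.P. [2–4]. Ibrahim, Fu and Li [1] proved it for $I_1\times\dots\times I_N$ tensors of CP rank $F$ whose condition number is at most $\tau$. They use on the order of $F(\sum_nI_n)\log(N\tau)$ measurements. Algebraic arguments give identifiability from far fewer measurements [6–8], but provide no uniform bound on the effect of noise. This leaves three questions. What is the distortion at a given sampling rate? Does it depend on $\tau$? What happens as the rate approaches the algebraic limit?

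We answer these questions for Gaussian maps, with $N$ and $F$ fixed and $M\to\infty$. For equal dimensions $I$ and $M=\alpha FNI$, the extreme distortions converge to
$$\sigma_-=\max_{0\le t\le1}\Big\{r_-(t)-t\sqrt{N/\alpha}\Big\},\qquad \sigma_+=\min_{0\le t\le1}\Big\{r_+(t)+t\sqrt{N/\alpha}\Big\},$$
where $r_-(t)\le1\le r_+(t)$ solve $\alpha(r^2-1-2\log r)=t^2-1-2\log t$. The condition number does not appear, whereas the factor $\log N$ in [1] is necessary. The lower limit is positive for every $\alpha>1$, but is only of order $(\alpha-1)N^{-1/(2(\alpha-1))}$ as $\alpha\downarrow1$.

The main difficulty is to show that these values are attained. The problem is nonconvex, and the usual Gaussian comparisons give bounds in one direction only. We plant a tensor in the sensing matrix, at the largest strength that keeps the matrix close to Gaussian in relative entropy. The posterior means of the planted factors then yield an extremal tensor.

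## 2 Problem Statement and Background

### 2.1 Tensor Preliminaries

All tensors are real and are identified with their vectorizations. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_*$ for the matrix nuclear norm, and $X_{(n)}$ for the mode-$n$ unfolding.

A tensor has CP rank at most $F$ if $X=\sum_{f\le F}A_1(:,f)\circ\dots\circ A_N(:,f)$. Its condition number in [1] is
$$\kappa(X)=\frac{\prod_n\sigma_{\max}(A_n)}{\sigma_{\min}(A_1\odot\dots\odot A_N)}.$$
Let $\mathcal S_{F,\tau}$ be the set of unit tensors with CP rank at most $F$ and $\kappa\le\tau$.

For matrices $U_n\in\mathbb R^{I_n\times F}$, put
$$X(U)=F^{-1/2}\sum_{f=1}^FU_1(:,f)\circ\dots\circ U_N(:,f).$$
Call $U=(U_1,\dots,U_N)$ a *frame* if every $U_n$ has orthonormal columns. Let $\mathcal O_F$ be the set of tensors $X(U)$ with $U$ a frame. These have unit norm and $\kappa=1$. Let $\mathcal T_F$ be the set of unit tensors whose unfoldings all have rank at most $F$. For every $\tau\ge1$,
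$$\mathcal O_F\subseteq\mathcal S_{F,\tau}\subseteq\{X:\|X\|=1,\ \operatorname{rank}_{\rm C}X\le F\}\subseteq\mathcal T_F.\tag{1}$$

### 2.2 The Compressed Tensor Recovery Problem

Let $\mathcal A(X)=M^{-1/2}\Phi X$, where $\Phi\in\mathbb R^{M\times\prod_nI_n}$ has i.i.d. entries of mean zero and variance one. We write $G$ for $\Phi$ when the entries are Gaussian. Given $y=\mathcal A(X_\natural)+e$, the recovery criterion of [1] is
$$\text{minimize }\|y-\mathcal A(X)\|^2\quad\text{subject to }\operatorname{rank}_{\rm C}X\le F.\tag{2}$$
The R.I.P. parameter of a set $\mathcal S$ of unit tensors is
$$\delta(\mathcal S)=\sup_{X\in\mathcal S}\big|\|\mathcal A(X)\|^2-1\big|.$$
We work in the regime
$$N\ge2\text{ and }F\ge1\text{ fixed},\qquad M\to\infty,\qquad FI_n/M\to\gamma_n\in(0,\infty).\tag{3}$$
Implicit constants may depend on all quantities that are held fixed as $M\to\infty$.

### 2.3 Related Work

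#### 2.3.1 Low-Rank and Sparse Recovery

R.I.P. bounds with unspecified constants are known for matrices [2, 3] and Tucker tensors [4]. By (1), the latter already remove $\tau$ from the order of the sample complexity at fixed rank. Zhang and Kileel [5] give covering bounds for CP tensors that are free of $\tau$. None of these results identifies the limiting distortion.

For sparse vectors, explicit one-sided bounds in the proportional regime appear in [10, 11]. Our use of exponential moments in Gordon's inequality follows Stojnic [11].

#### 2.3.2 Random Tensors and Spin Glasses

For $F=1$, the upper constant is the injective norm of a Gaussian tensor of order $N+1$, and we claim no novelty for that case. Dartois and McKenna [12] bounded this norm from above, and Bates and Sohn [13] matched the bound for equal dimensions. Subag [14] treated general proportions, assuming that the free energy converges.

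The lower constant is a least-squares problem for random polynomial equations. Montanari and Subag [15] study algorithms for such problems on a sphere. We know of no earlier determination of the lower constant, even for rank-one matrices, or of the upper constant for $F\ge2$.

Two earlier observations suggested our construction. In pure spherical models, the critical temperature determines the ground state [14]. In tensor PCA, maximum likelihood starts to succeed at the Bayesian threshold [16]. Transferring information from a planted model to an unplanted one is the planting method of [23].

## 3 Main Result

### 3.1 Recoverability under the Exact R.I.P.

Let $\psi(x)=(x^2-1)/2-\log x$. For $t\in[0,1]^N$, let $r_-(t)\le1\le r_+(t)$ be the solutions of
$$\psi(r)=\sum_n\gamma_n\psi(t_n),\tag{4}$$
with $r_-=0$ and $r_+=\infty$ if some $t_n=0$. Define
$$\sigma_-=\max_t\Big\{r_-(t)-\sum_n\sqrt{\gamma_n}\,t_n\Big\},\qquad\sigma_+=\min_t\Big\{r_+(t)+\sum_n\sqrt{\gamma_n}\,t_n\Big\}.\tag{5}$$
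When the $\gamma_n$ are equal, convexity of $\psi$ lets us take the $t_n$ equal. This gives the formulas in the introduction.

**Theorem 1.** *Assume (3), and let $\mathcal S$ be any deterministic set with $\mathcal O_F\subseteq\mathcal S\subseteq\mathcal T_F$. For Gaussian entries,*
$$\inf_{X\in\mathcal S}\|\mathcal A(X)\|\to\sigma_-,\qquad\sup_{X\in\mathcal S}\|\mathcal A(X)\|\to\sigma_+\qquad\text{in probability.}$$
*The first limit also holds for every fixed subgaussian entry distribution with mean zero and variance one. Moreover, $\sigma_->0$ if and only if $\sum_n\gamma_n<1$.*

The theorem applies to each set in (1), so it gives a sharp form of the R.I.P. in [1].

**Corollary 1.** *Assume (3) and Gaussian entries. For every $\tau\ge1$,*
$$\delta(\mathcal S_{F,\tau})\to\max\{1-\sigma_-^2,\ \sigma_+^2-1\}\quad\text{in probability.}$$
*Suppose further that all dimensions equal $I$ and $M/(FNI)\to a\log N$. Fix $a>0$ and $\delta\in(0,1)$. For all sufficiently large $N$, this limit is below $\delta$ if $a>1/(\delta-\log(1+\delta))$, and above $\delta$ if $a<1/(\delta-\log(1+\delta))$.*

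Applied at rank $2F$, the theorem determines the best worst-case noise amplification to within a factor of two.

**Corollary 2.** *Fix $N\ge2$, $F\ge1$ and a subgaussian entry distribution with mean zero and variance one. Let $M\to\infty$ with*
$$\frac{M}{2F\sum_nI_n}\to\alpha\in(0,\infty),\qquad\frac{I_n}{\sum_lI_l}\to\pi_n>0.$$
*Evaluate $\sigma_-$ at $\gamma_n=\pi_n/\alpha$, and fix $\varepsilon>0$. With probability tending to one, the following hold for all $\eta>0$.*

*(a) Suppose $\alpha>1$ and $\varepsilon<\sigma_-$. Let $X_\natural$ have CP rank at most $F$, and let $\|e\|\le\eta$. Every feasible point of (2) with residual norm at most $\eta$, in particular every minimizer, lies within $2\eta/(\sigma_--\varepsilon)$ of $X_\natural$.*

*(b) Every decoder has error at least $\eta/(\sigma_-+\varepsilon)$ for some rank-$F$ tensor with $\kappa=1$ and some noise with $\|e\|\le\eta$.*

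*Here $\sigma_-=0$ for $\alpha\le1$. With $H=-\sum_n\pi_n\log\pi_n$,*
$$\sigma_-\sim(\alpha-1)\exp\Big(-1-\frac{H}{2(\alpha-1)}\Big)\qquad\text{as }\alpha\downarrow1.\tag{6}$$

For a subspace, the noise amplification near the threshold grows only like $2/(\alpha-1)$. Low-rank models incur an additional exponential factor, already for well-conditioned matrices. Both corollaries are proved in Appendix D.

### 3.2 Proof of Theorem 1

The proof rests on three propositions, proved in Appendices A–C. Each assumes (3). The first gives the outer bounds.

**Proposition 1.** *Fix $t\in(0,1)^N$ and $\varepsilon>0$, and put $B(X)=\sum_nt_n\sqrt{I_n/M}\,\|X_{(n)}\|_*$. With probability tending to one, every $X\in\mathcal T_F$ satisfies*
$$r_-(t)-B(X)-\varepsilon\le M^{-1/2}\|GX\|\le r_+(t)+B(X)+\varepsilon.$$

The second constructs extremal tensors.

**Proposition 2.** *Fix a sign $\pm$, and for the minus sign assume $\sum_n\gamma_n<1$. There is $t\in(0,1)^N$ such that $r=r_\pm(t)$ satisfies*
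$$|r^{-1}-r|=\sqrt{\gamma_n}\,(t_n^{-1}-t_n)\quad\text{for all }n,\tag{7}$$
*and $s_\pm=r\pm\sum_n\sqrt{\gamma_n}t_n$ is positive. For every $\varepsilon>0$ and all large $M$, there is a random $\widetilde X\in\mathcal O_F$, defined jointly with $G$, such that*
$$\big|M^{-1}\mathbb E\|G\widetilde X\|^2-s_\pm^2\big|\le\varepsilon.$$

The third changes the entry distribution.

**Proposition 3.** *For $\mathcal S$ and subgaussian $\Phi$ as in Theorem 1, $M^{-1/2}(\inf_{\mathcal S}\|\Phi X\|-\inf_{\mathcal S}\|GX\|)\to0$ in probability.*

To prove the theorem, first take Gaussian entries. The infimum and supremum are $M^{-1/2}$-Lipschitz in $G$, so their variances are at most $1/M$. Since $\|X_{(n)}\|_*\le\sqrt F$, Proposition 1 gives
$$\liminf\mathbb E\inf_{\mathcal S}\|\mathcal A(X)\|\ge\sigma_-,\qquad\limsup\mathbb E\sup_{\mathcal S}\|\mathcal A(X)\|\le\sigma_+.$$
Proposition 2 gives the reverse bounds, because $s_-\le\sigma_-$ and $s_+\ge\sigma_+$ by (5). This proves the upper limit in all cases. When $\sum_n\gamma_n<1$, it also proves the lower limit and shows that $\sigma_-=s_->0$.

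Now suppose $\sum_n\gamma_n\ge1$, and put $\gamma'_n=\gamma_n/\sum_l\gamma_l$. By (4) and convexity,
$$r_-(t)\le\sum_n\gamma_n't_n\le\sum_n\sqrt{\gamma_n}\,t_n,$$
so $\sigma_-=0$. Append rows to $G$ until the ratios in (3) sum to slightly less than one. This multiplies $M$ by a bounded factor and can only increase $\inf\|GX\|$. Since $\sigma_-$ is continuous in $\gamma$, the original normalized infimum tends to zero.

Proposition 3 completes the proof. $\square$

## 4 Numerical Illustration

The table evaluates (5) for equal dimensions and $M=\alpha FNI$. Its entries are $(\sigma_-,\sigma_+)$. They are computed from the formula, not simulated.

| $\alpha$ | Subspace of dimension $M/\alpha$ | Matrices, $N=2$ | Tensors, $N=3$ |
|---|---|---|---|
| 2 | (0.29, 1.71) | (0.17, 1.92) | (0.13, 2.02) |
| 10 | (0.68, 1.32) | (0.61, 1.41) | (0.58, 1.45) |

As a check, take $N=2$, $F=1$ and $M=I$. Then (5) gives $\sigma_+\approx2.87$, the known normalized injective norm of an $I\times I\times I$ Gaussian tensor [12, 13].

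## 5 Conclusion

For fixed order and rank and proportionally growing dimensions, we found both restricted isometry constants of a Gaussian map on CP tensors. We also found the lower constant for subgaussian maps. A bound on the conditioning of the latent factors improves neither constant, because perfectly conditioned tensors attain both limits. Growing ranks, the upper constant for non-Gaussian entries, and the computational cost of solving (2) are not addressed.

## Appendix A: Proof of Proposition 1

Let $\|\Phi\|_{\rm inj}$ be the maximum of $\|\Phi X\|$ over unit rank-one tensors. For subgaussian entries, the standard net argument shows that $\|\Phi\|_{\rm inj}=O(\sqrt M)$, both with probability tending to one and in every $L^p$. A tensor $Z$ whose unfoldings have rank at most $k$ is a sum of at most $k^N$ mutually orthogonal rank-one tensors. Hence
$$\|\Phi Z\|\le k^{N/2}\|\Phi\|_{\rm inj}\|Z\|.\tag{8}$$

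Every element of $\mathcal T_F$ has the form $X_T(U)=(U_1\otimes\dots\otimes U_N)T$, where $U$ is a frame and $T$ is a unit $F\times\dots\times F$ tensor. At any fixed mesh, the cores $T$ have a net of size $O(1)$ and the frames have a net $\mathcal U$ of size $e^{O(M)}$. By (8), it suffices to treat one core $T$ and the frames in $\mathcal U$.

For two frames, write $R_n=U_n^\top U_n'$. Our comparison needs these matrices to be nearly symmetric. That a small perturbation enforces symmetry is known in the theory of vector spin glasses [20]. We derive it from the following result. For a probability measure $\nu$ and a function $p$, let $\nu_p$ be the probability measure proportional to $e^p\nu$.

**Positivity principle** [18, Theorem 1]. *For each $\varepsilon>0$ there is $V<\infty$ with the following property. On any Euclidean unit sphere there is a random function $p$, which is a mixture of centered Gaussian processes of variance at most $V$, such that*
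$$\mathbb E\,\nu_p^{\otimes2}\{x\cdot x'\le-\varepsilon\}\le\varepsilon\quad\text{for every probability measure }\nu.$$

**Lemma 1.** *For each $\varepsilon>0$ there is such a mixture $p$ on $\mathcal U$, with variance at most $V(\varepsilon,N,F)$, for which*
$$\mathbb E\,\nu_p^{\otimes2}\Big\{\max_{n,f,g}|R_n(f,g)-R_n(g,f)|>\varepsilon\Big\}\le\varepsilon\quad\text{for every }\nu.$$

*Proof.* For $f\ne g$, consider the complex unit vector $x=(U_n(:,f)+iU_n(:,g))/\sqrt2$. The number $\zeta=x^*x'$ has imaginary part $(R_n(f,g)-R_n(g,f))/2$.

Every nonreal number has a power with negative real part. By compactness, there are $k_0$ and $\varepsilon'>0$ such that $\min_{k\le k_0}\operatorname{Re}\zeta^k\le-\varepsilon'$ whenever $|\zeta|\le1$ and $|\operatorname{Im}\zeta|\ge\varepsilon/2$.

Now $\operatorname{Re}\zeta^k$ is the real inner product of the unit vectors $x^{\otimes k}$ and $x'^{\otimes k}$. Let $p$ be a sum of independent perturbations, one for each $(n,f,g,k)$ with $k\le k_0$, evaluated at $x^{\otimes k}$. Apply the positivity principle to each of them, conditionally on the others and with a small enough parameter. A union bound finishes the proof. $\square$

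**Lemma 2.** *Let $g$ be a standard Gaussian tensor and $w=\max_{U\in\mathcal U}g\cdot X_T(U)$. If $b$ is a fixed positive multiple of $\sqrt M$, then*
$$\log\mathbb Ee^{bw}\le\frac{b^2}2+b\sum_nt_n\sqrt{I_n}\,\|T_{(n)}\|_*+\sum_nFI_n\psi(t_n)+o(M).$$

*Proof.* Let $\rho_n=T_{(n)}T_{(n)}^\top$, which has trace one. With an independent standard Gaussian scalar $g_0$ and matrices $g_n$, define
$$H_1(U)=g\cdot X_T(U)+\sqrt{N-1}\,g_0,\qquad H_0(U)=\sum_ng_n\cdot(U_n\rho_n^{1/2}).$$
The covariance of $H_1$ minus that of $H_0$ is
$$D(R)=T\cdot(R_1\otimes\dots\otimes R_N)T+N-1-\sum_n\operatorname{tr}(\rho_nR_n).$$
It vanishes when $U=U'$. It is nonnegative when all $R_n$ are symmetric contractions: diagonalize them and use $\prod_nx_n+N-1\ge\sum_nx_n$ on $[-1,1]^N$. It is also bounded and Lipschitz on contractions.

We use Guerra's one-step interpolation [19]. Fix $m\in(0,1)$, and let $(v_j)$ be Poisson–Dirichlet weights with parameter $m$. For i.i.d. positive variables $Z_j$ independent of the weights, with $\mathbb EZ_1^m<\infty$,
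$$\mathbb E\log\sum_jv_jZ_j=m^{-1}\log\mathbb EZ_1^m;\tag{9}$$
see [19, Chapter 2]. Put $\beta=b/m$, take independent copies $H_0^j,H_1^j$, and take $p$ from Lemma 1. Define
$$\varphi(s)=\mathbb E\log\sum_jv_j\sum_{U\in\mathcal U}\exp\Big(\beta\sqrt s\,H_1^j(U)+\beta\sqrt{1-s}\,H_0^j(U)+p(U)\Big).$$
Let $\langle\cdot\rangle$ average over two samples from the associated Gibbs measure. Gaussian integration by parts and Lemma 1 give
$$\varphi'(s)=-\tfrac12\beta^2\,\mathbb E\langle\mathbf 1_{j=j'}D(R)\rangle\le C\varepsilon\beta^2.$$
By Jensen's inequality, deleting $p$ changes $\varphi$ by at most $V/2$. Bounding the sum over $\mathcal U$ in terms of its largest term, (9) yields
$$\log\mathbb Ee^{b\max H_1}\le\log\mathbb Ee^{b\max H_0}+m\log|\mathcal U|+C\varepsilon b^2/m+V.$$
Let $M\to\infty$, then $\varepsilon\to0$, then $m\to0$. This shows that the last three terms can be replaced by $o(M)$. The left side equals $\log\mathbb Ee^{bw}+(N-1)b^2/2$.

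Let $\lambda_{nf}$ be the eigenvalues of $\rho_n$. Then $\max H_0\le\sum_{n,f}\sqrt{\lambda_{nf}}\|g_{nf}\|$ for independent standard Gaussian vectors $g_{nf}\in\mathbb R^{I_n}$. For a standard Gaussian vector $g'\in\mathbb R^d$, $c\ge0$ and $t\in(0,1)$, we have
$$\log\mathbb Ee^{c\|g'\|}\le c^2/2+ct\sqrt d+d\psi(t).\tag{10}$$
Indeed, for $c>0$ the right side is smallest when $c=\sqrt d(t^{-1}-t)$. For that $t$, (10) follows from
$$c\|g'\|\le\frac{(1-t^2)\|g'\|^2}2+\frac{c^2}{2(1-t^2)}.$$
Summing (10) with $c=b\sqrt{\lambda_{nf}}$ and $t=t_n$ proves the lemma. $\square$

Let $E_-$ and $E_+$ be the minimum and maximum of $\|GX_T(U)\|$ over $\mathcal U$. For unit $u\in\mathbb R^M$, compare the processes
$$u^\top GX+g_0\qquad\text{and}\qquad g'\cdot u+g\cdot X,$$
where $g'\in\mathbb R^M$ is standard Gaussian. Their covariances differ by $(1-u\cdot u')(1-X\cdot X')\ge0$, which vanishes when $X=X'$. By Slepian's inequality, $E_++g_0$ is stochastically smaller than $\|g'\|+w$. By Gordon's inequality [17], $E_-+g_0$ is stochastically larger than $\|g'\|-w$. Therefore
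$$e^{b^2/2}\,\mathbb Ee^{\pm bE_\pm}\le\mathbb Ee^{\pm b\|g'\|}\,\mathbb Ee^{bw}.$$

Take $r=r_\pm(t)$ and $b=\sqrt M|r-r^{-1}|$. Laplace's method for the $\chi$ density gives
$$\log\mathbb Ee^{\pm b\|g'\|}=\pm b\sqrt Mr-M\psi(r)+o(M).$$
Combine this with Lemma 2. The terms involving $\psi$ cancel by (4), leaving
$$\log\mathbb Ee^{\pm bE_\pm}\le b\sqrt M\Big(\pm r+\sum_nt_n\sqrt{I_n/M}\,\|T_{(n)}\|_*\Big)+o(M).$$
Markov's inequality proves Proposition 1. $\square$

## Appendix B: Proof of Proposition 2

### B.1 A Planted Model

Fix $\theta<1$ and $h\in[0,\infty)^N$. Draw a uniformly random frame $U^\star$, and let $X^\star=X(U^\star)$. Conditionally on $U^\star$, observe independently
$$\phi_1,\dots,\phi_j\sim\mathcal N(0,\mathrm{Id}-\theta X^\star X^{\star\top}),\qquad Y_n=\sqrt{h_nI_n}\,U_n^\star+Z_n,$$
where the $Z_n$ are standard Gaussian matrices. The density of the data with respect to standard Gaussian measure is
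$$\mathcal Z=\int\prod_{i\le j}L(\phi_i\cdot X(U))\prod_ne^{\sqrt{h_nI_n}\,Y_n\cdot U_n-h_nI_nF/2}\,dU,\qquad L(y)=\frac{e^{-\theta y^2/(2(1-\theta))}}{\sqrt{1-\theta}}.$$

Write $\langle\cdot\rangle$ for an average over independent posterior samples. By Bayes' rule, one posterior sample and the data have the same joint law as $U^\star$ and the data. Put
$$K_j(h)=\mathbb E\log\mathcal Z,\qquad\bar U_n=\langle U_n\rangle,\qquad q_n(j,h)=F^{-1}\mathbb E\|\bar U_n\|^2\in[0,1].$$
Thus $K_j(h)$ is the relative entropy of the data with respect to standard Gaussian measure. Each $q_n$ is nondecreasing in every $h_l$, since increasing $h_l$ adds information. The I-MMSE identity [26] reads
$$\partial K_j/\partial h_n=FI_nq_n/2.\tag{11}$$

For $x<1$ and $q\in[0,1)^N$, define
$$\Lambda(x)=-x-\log(1-x),\qquad P_\theta(q)=\Lambda\Big(\theta\prod_nq_n\Big)-\sum_n\gamma_n\Lambda(q_n).$$
Note that $\Lambda(1-x^2)=2\psi(x)$. The function $\xi\mapsto\Lambda(\theta\xi)$ is convex and nondecreasing on $[0,1]$.

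Finally, put
$$\delta_M=M^{-1/4},\qquad\Delta(j,h)=\sum_n\big[q_n(j,h+\delta_M\mathbf 1)-q_n(j,h)\big].$$
Call a sequence of pairs $(j,h)$, indexed by $M\to\infty$, *regular* if $j\le M$, $h$ stays bounded, and $\Delta(j,h)\to0$. The next lemma is a form of overlap concentration; compare [22].

**Lemma 3.** *Along a regular sequence, $U_n^\top U_n'-q_n\mathrm{Id}$ and $\bar U_n^\top\bar U_n-q_n\mathrm{Id}$ tend to zero in $L^2$. Here $U,U'$ are independent posterior samples.*

*Proof.* Introduce an extra observation $W_s=s\sqrt{I_n}\,U_n^\star+B_s$ for $0\le s\le\delta_M$, where $B$ is a matrix Brownian motion. Observing all of it is equivalent to increasing $h_n$ by $\delta_M$. Hence observing any part of it changes $\bar U_n$ by at most $F\Delta$ in mean square.

Let $\lambda$ be the largest eigenvalue of the posterior covariance of $U_n$. The extra observation estimates the corresponding coordinate of $U_n^\star$ with mean squared error $1/(\delta_MI_n)$. Therefore
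$$\mathbb E\lambda\le F\Delta+1/(\delta_MI_n)\to0.$$
The columns of $U_n'$ and $\bar U_n$ have norm at most one. It follows that
$$U_n^\top U_n'-\bar U_n^\top\bar U_n=(U_n-\bar U_n)^\top U_n'+\bar U_n^\top(U_n'-\bar U_n)\to0\quad\text{in }L^2.$$

Next fix a unit vector $v\in\mathbb R^F$, and reveal only $W_sv$. Let $\mathcal Z_s$ and $\bar U_{n,s}$ be the updated density and posterior mean. Itô's formula gives
$$\log\mathcal Z_{\delta_M}-\log\mathcal Z_0=\frac{I_n}2\int_0^{\delta_M}\|\bar U_{n,s}v\|^2ds+\sqrt{I_n}\int_0^{\delta_M}\bar U_{n,s}v\cdot d\widetilde B_s,\tag{12}$$
where $\widetilde B$ is the innovation Brownian motion.

Both logarithms have variance $O(M)$. Indeed, by rotation invariance their conditional laws do not depend on $U^\star$. Given $U^\star$, we apply the Gaussian Poincaré inequality. The squared gradients in the $Y_n$ and in $W_{\delta_M}v/\sqrt{\delta_M}$ are $O(M)$. The squared gradient in the rows is at most $C\langle\sum_i(\phi_i\cdot X(U))^2\rangle$, whose mean is $Cj(1-\theta)$.

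By (12), the time average of $\|\bar U_{n,s}v\|^2$ has variance $O(M^{-1/2})$. It differs from $\|\bar U_nv\|^2$ by $O(\sqrt\Delta)$ in $L^2$. By polarization, $\bar U_n^\top\bar U_n$ concentrates around its mean.

The model is invariant under permuting the $F$ components, and under changing the sign of one component in two modes. The mean is therefore $q_n\mathrm{Id}$. $\square$

### B.2 Adding One Row

**Lemma 4.** *Consider a regular sequence with $q(j,h)\to q$. Put*
$$\xi=\prod_nq_n,\qquad r=\sqrt{1-\theta\xi},\qquad a_n=(1-q_n)\prod_{l\ne n}q_l.$$
*Let $\widehat X=X(\bar U_1,\dots,\bar U_N)$, where the posterior means are computed from $j+1$ rows. Then*
$$K_{j+1}(h)-K_j(h)\to\tfrac12\Lambda(\theta\xi),\qquad\mathbb E(\phi_{j+1}\cdot\widehat X)^2\to\xi\Big(r-\frac\theta r\sum_na_n\Big)^2.$$

*Proof.* In this proof, $\langle\cdot\rangle$ is the posterior given $j$ rows. Define a reference law $\mathbb Q$ as follows. Draw $U^1,\dots,U^{2N}$ from this posterior, and draw an independent standard Gaussian row $\phi$. Put
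$$y_k=\phi\cdot X(U^k),\qquad z=\phi\cdot\langle X(U)\rangle,\qquad\ell=\langle L(\phi\cdot X(U))\rangle,$$
$$x=\phi\cdot X(U_1^1,\dots,U_N^N),\qquad x'=\phi\cdot X(U_1^{N+1},\dots,U_N^{2N}).$$
Thus $x$ and $x'$ use a different sample in each mode.

We have $X(U)\cdot X(U')=F^{-1}\sum_{f,g}\prod_nR_n(f,g)$. By Lemma 3, $(z,x,x',y_1,\dots,y_{2N})$ converges in law to a centered Gaussian vector with the following structure:

- The variable $z$ has variance $\xi$.
- Given $z$, the $y_k$ are independent with law $\mathcal N(z,1-\xi)$.
- Given $z$, the groups $(x,y_1,\dots,y_N)$ and $(x',y_{N+1},\dots,y_{2N})$ are independent and identically distributed.
- Given $z$, the variable $x$ has mean $z$ and covariance $a_n$ with $y_n$, for $n\le N$.

For a function $u$, let $\bar u(z)$ be its mean under $\mathcal N(z,1-\xi)$. If $u$ is bounded and continuous, then
$$\mathbb E_{\mathbb Q}\big(\langle u(\phi\cdot X(U))\rangle-\bar u(z)\big)^2=\mathbb E_{\mathbb Q}(u(y_1)-\bar u(z))(u(y_2)-\bar u(z))\to0.$$
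Each $y_k$ is exactly standard normal under $\mathbb Q$. Truncating $L$ therefore shows that $\ell-\bar L(z)\to0$ in probability, where
$$\bar L(z)=r^{-1}e^{-\theta z^2/(2r^2)}.$$
Tilting the limiting law by $\bar L(z)$ changes the variance of $z$ to $\xi r^2$.

For some $p>1$, Jensen's inequality gives $\mathbb E_{\mathbb Q}\ell^p\le\mathbb E_{\mathbb Q}L(y_1)^p<\infty$. By uniform integrability,
$$K_{j+1}-K_j=\mathbb E_{\mathbb Q}[\ell\log\ell]\to-\log r-\theta\xi/2=\tfrac12\Lambda(\theta\xi).$$

For the second limit, let $\mathbb P$ have density $D=\ell^{1-2N}\prod_kL(y_k)$ with respect to $\mathbb Q$. Under $\mathbb P$, $\phi$ is the next planted row and the $U^k$ are samples from the updated posterior. By multilinearity,
$$\mathbb E(\phi_{j+1}\cdot\widehat X)^2=\mathbb E_{\mathbb P}[xx'].$$

Under $\mathbb Q$, $D$ converges jointly with the variables above to $\bar L(z)^{1-2N}\prod_kL(y_k)$, which has mean one. Hence $D$ is uniformly integrable, and the laws under $\mathbb P$ converge to the correspondingly tilted Gaussian law.

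Moments also converge, because
$$\mathbb P(|x|>s)\le e^{s^2/4}\,\mathbb Q(|x|>s)+\mathbb P(\log D>s^2/4)\le Ce^{-cs^2},$$
and likewise for $x'$. Here we used that $x$ is standard normal under $\mathbb Q$, that $\mathbb E_{\mathbb P}\ell^{-1}=1$, and that each $y_k$ has law $\mathcal N(0,1-\theta)$ under $\mathbb P$.

In the tilted limit, $z\sim\mathcal N(0,\xi r^2)$, and $x,x'$ remain independent given $z$. By Gaussian integration by parts, each has conditional mean
$$z+\sum_na_n\frac{\bar L'(z)}{\bar L(z)}=z\Big(1-\frac\theta{r^2}\sum_na_n\Big).$$
Squaring and averaging proves the lemma. $\square$

### B.3 The Relative Entropy

**Lemma 5.** *For every $\theta<1$ and $h\in[0,\infty)^N$,*
$$\frac2MK_M(h)\to f(h):=\max_{q\in[0,1)^N}\Big\{P_\theta(q)+\sum_n\gamma_nh_nq_n\Big\}.$$

*Proof.* We use adaptive interpolation [21]. For $x\ge0$, put
$$k(x)=x-\log(1+x)=\max_{0\le p<1}\{xp-\Lambda(p)\}.$$
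The maximum is attained at $p=x/(1+x)$.

*Initial value.* Uniformly for bounded $h$,
$$2K_0(h)/M\to\sum_n\gamma_nk(h_n).$$
To see this, replace $U_n^\star$ by a matrix with i.i.d. $\mathcal N(0,1/I_n)$ entries. The relative entropy in mode $n$ then equals $FI_nk(h_n)/2$. The polar factor of this matrix is uniformly distributed, has the same second moment, and lies within $O(I_n^{-1/2})$ of it in $L^2$.

By [25], if $A,B\in\mathbb R^d$ have second moments $O(d)$ and $Z$ is independent standard Gaussian noise, then the entropies of $A+Z$ and $B+Z$ differ by $O(\sqrt d)\,\|A-B\|_{L^2}$. The replacement therefore changes $K_0$ by $O(\sqrt M)$.

*A sum rule.* Let $c:[0,1]^N\to[0,\infty)^N$ be continuous and nondecreasing in every coordinate. For $\varepsilon\in[0,2]$, define backwards in $j$
$$h^M=h+\varepsilon\mathbf 1,\qquad q^j=q(j,h^{j+1}),\qquad h^j=h^{j+1}+c(q^j)/M.$$
By monotonicity and induction, $h^j(\varepsilon')-h^j(\varepsilon)\ge(\varepsilon'-\varepsilon)\mathbf 1$ for $\varepsilon'\ge\varepsilon$. Hence
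$$\int_0^1\Delta(j,h^{j+1}(\varepsilon))\,d\varepsilon\le\int_0^1\sum_n\big[q_n^j(\varepsilon+\delta_M)-q_n^j(\varepsilon)\big]\,d\varepsilon\le N\delta_M.$$
We can thus choose $\varepsilon=\varepsilon_M\to0$ so that $\operatorname{Av}\Delta(j,h^{j+1})\to0$. Here $\operatorname{Av}$ denotes the average over $0\le j<M$.

By Lemma 4 and a subsequence argument,
$$K_{j+1}(h^{j+1})-K_j(h^{j+1})-\tfrac12\Lambda\Big(\theta\prod_nq_n^j\Big)$$
is uniformly small when $M$ is large and $\Delta(j,h^{j+1})$ is small. It is always bounded, since $0\le K_{j+1}-K_j\le\Lambda(\theta)/2$.

For large $M$ we have $0\le c_n/M\le\delta_M$. So (11) gives
$$K_j(h^j)-K_j(h^{j+1})=\tfrac12\sum_n\gamma_nc_n(q^j)q_n^j+O(\Delta(j,h^{j+1}))+o(1).$$
Telescoping, and using (11) to remove $\varepsilon_M$, we obtain
$$\frac2MK_M(h)=\sum_n\gamma_nk\big(h_n+\operatorname{Av}c_n(q^j)\big)+\operatorname{Av}\Big[\Lambda\Big(\theta\prod_nq_n^j\Big)-\sum_n\gamma_nc_n(q^j)q_n^j\Big]+o(1).\tag{13}$$

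*Upper bound.* Fix a small $\eta>0$. Let $\tilde q_n$ be the point of $[h_n/(1+h_n),1-\eta]$ nearest to $q_n$, and choose
$$c_n(q)=\frac{\tilde q_n}{1-\tilde q_n}-h_n.$$
By convexity of $k$, the right side of (13) is at most $o(1)$ plus an average of terms
$$\Lambda\Big(\theta\prod_nq_n\Big)+\sum_n\gamma_n\big[h_n\tilde q_n-\Lambda(\tilde q_n)+c_n(q)(\tilde q_n-q_n)\big].$$
We always have $c_n(q)(\tilde q_n-q_n)\le0$. If all $q_n\le1-\eta$, then $q\le\tilde q$, so the term is at most $f(h)$. Otherwise it is at most
$$\Lambda(\theta)+\sum_n\gamma_nh_n-(\min_n\gamma_n)\Lambda(1-\eta).$$
For small $\eta$ this is negative, while $f(h)\ge0$.

*Lower bound.* Fix $p\in[0,1)^N$, and let $\lambda\ge0$ be the derivative of $\xi\mapsto\Lambda(\theta\xi)$ at $\prod_np_n$. Choose
$$c_n(q)=\frac\lambda{\gamma_n}\prod_{l<n}q_l\prod_{l>n}p_l.$$
By telescoping and convexity,
$$\sum_n\gamma_nc_n(q)(q_n-p_n)=\lambda\Big(\prod_nq_n-\prod_np_n\Big)\le\Lambda\Big(\theta\prod_nq_n\Big)-\Lambda\Big(\theta\prod_np_n\Big).$$
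Insert $k(x)\ge xp_n-\Lambda(p_n)$ in (13). The result is at least $P_\theta(p)+\sum_n\gamma_nh_np_n+o(1)$. Maximizing over $p$ proves the lemma. $\square$

### B.4 The Critical Planting Strength

We now choose $\theta$. At $\theta=0$ we have $P_\theta\le0$. On each side of zero, $P_\theta$ is nondecreasing in $|\theta|$.

For the plus sign, move $\theta$ towards $-\infty$. Then $P_\theta(\frac12,\dots,\frac12)$ eventually becomes positive.

For the minus sign, move $\theta$ towards $1$. Since $\sum_n\gamma_n<1$,
$$P_1(1-\eta,\dots,1-\eta)=\Big(1-\sum_n\gamma_n\Big)\log\frac1\eta+O(1)$$
is positive for small $\eta$. So $P_\theta$ takes a positive value for some $\theta<1$.

In either case, let $\theta$ be the last value at which $P_\theta\le0$ everywhere. By Lemma 5,
$$K_M(0)=o(M).\tag{14}$$

At this value, $P_\theta$ has a zero $q^\circ\ne0$. Indeed, for $\theta'$ just beyond $\theta$, consider points where $P_{\theta'}>0$. They stay away from the origin, because $\Lambda(\theta'\prod_nq_n)=O(\|q\|^{2N})$, $N\ge2$, and $\Lambda(q_n)\ge q_n^2/2$. They also stay away from the faces $q_n=1$, where $P_{\theta'}\to-\infty$. Let $q^\circ$ be a limit point.

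Let $q\ne0$ be any zero of $P_\theta$. Then $\theta\ne0$ and all $q_n>0$, since otherwise $P_\theta(q)<0$. Put $t_n=\sqrt{1-q_n}$, and define $\xi,r,a_n$ as in Lemma 4. The equation $P_\theta(q)=0$ is exactly (4). Thus $r=r_-(t)$ if $\theta>0$, and $r=r_+(t)$ if $\theta<0$.

Since $q$ is an interior maximum, $\nabla P_\theta(q)=0$. This reads
$$|\theta|\xi/r=\sqrt{\gamma_n}\,q_n/t_n,$$
which is (7). It also gives $|\theta|a_n/r=\sqrt{\gamma_n}t_n$, so
$$r-\frac\theta r\sum_na_n=r\pm\sum_n\sqrt{\gamma_n}\,t_n=s_\pm.\tag{15}$$

Clearly $s_+>0$. For the minus sign, $s_-=r\big(1-\sum_n\gamma_nq_n/(\theta\xi)\big)$. Strict convexity and $\sum_n\gamma_n<1$ give
$$\Lambda\Big(\sum_n\gamma_nq_n\Big)<\sum_n\gamma_n\Lambda(q_n)=\Lambda(\theta\xi).$$
Hence $s_->0$.

### B.5 Construction of the Extremal Tensor

The function $f$ is convex. For $\eta>0$, choose $h\in[\eta,2\eta]^N$ at which it is differentiable. Its maximizer $q(h)$ is then unique, and $\partial_nf(h)=\gamma_nq_n(h)$. Comparison with $q^\circ$ gives
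$$\sum_n\gamma_nq_n(h)\ge\tfrac12\sum_n\gamma_nq_n^\circ,\qquad-2\eta\sum_n\gamma_n\le P_\theta(q(h))\le0.$$
Along a sequence $\eta\to0$, the points $q(h)$ therefore converge to a nonzero zero of $P_\theta$. Use this zero to define $t$ and $s_\pm$. Fix $h$ far along the sequence, and let $\xi=\prod_nq_n(h)>0$.

For $j=M-1$ and $j=M$, the functions $2K_j/M$ converge to $f$ and are convex in each $h_n$. By (11), $q(j,h')\to q(h')$ at every interior differentiability point $h'$ of $f$, including $h$. Take such points $h'>h$ approaching $h$. Monotonicity of $q(j,\cdot)$ and the convergence $q(h')\to q(h)$ show that $\Delta(j,h)\to0$. Both sequences are therefore regular.

Let $\Phi$ be the planted matrix with $M$ rows, and let $\widehat X$ be built from its posterior means. The rows are exchangeable. By Lemma 4 and (15),
$$\lim_{M\to\infty}\frac{\mathbb E\|\Phi\widehat X\|^2}{\xi M}$$
is as close to $s_\pm^2$ as we wish.

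Let $\widetilde U_n$ be a polar factor of $\bar U_n$, and put $\widetilde X=X(\widetilde U)\in\mathcal O_F$. By Lemma 3, $\|\widehat X-\sqrt\xi\,\widetilde X\|\to0$ in probability. Also $\|\widehat X\|\le1$, since $\widehat X$ is an average of unit tensors. So the convergence holds in every $L^p$.

Talagrand's inequality [24] states that a law with relative entropy $K$ with respect to standard Gaussian measure can be coupled to that measure with mean squared distance at most $2K$. By (14), we can define a standard Gaussian matrix $G$ jointly with the planted data so that $\mathbb E\|G-\Phi\|^2=o(M)$. By (8),
$$\big\|\sqrt\xi\,G\widetilde X-\Phi\widehat X\big\|\le\|G-\Phi\|+(2F)^{N/2}\|G\|_{\rm inj}\big\|\widehat X-\sqrt\xi\,\widetilde X\big\|.$$
The right side is $o(\sqrt M)$ in $L^2$. This proves Proposition 2. $\square$

## Appendix C: Proof of Proposition 3

We use Lindeberg's method after separating the large coordinates, as in [27]. By (8), we may replace $\mathcal S$ by a net of fixed mesh and size $e^{O(M)}$.

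Fix $\eta>0$. Write $X=S+X'$, where $S$ contains the entries of modulus greater than $\eta$. Their index set $J$ has size at most $\eta^{-2}$. With probability tending to one, every submatrix of $\Phi$ or $G$ with at most $\eta^{-2}$ columns has operator norm at most $2\sqrt M$. We may therefore round $S$ to an $\eta$-net of the unit ball of $\mathbb R^J$, at a cost of $2\eta\sqrt M$. The pairs $(J,S)$ now divide the net into $M^{O(1)}$ classes.

For one class and fixed $\beta>0$, define
$$\mathcal F(\Phi)=\log\sum_Xe^{-\beta\|\Phi X\|^2}.$$
The minimum of $\|\Phi X\|^2$ over the class is within $O(M/\beta)$ of $-\mathcal F/\beta$, with a constant independent of $\eta$ and $\beta$.

Adding a row $\phi$ to the other rows changes $\mathcal F$ by $\log W$, where
$$W=\int e^{-\beta(\phi\cdot X)^2}d\mu(X)$$
and $\mu$ is a probability measure independent of $\phi$. By Jensen's inequality,
$$0\le-\log W\le\beta\int(\phi\cdot X)^2d\mu(X).$$
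Thus $\log W$ has uniformly bounded moments of every order. Burkholder's inequality gives $\|\mathcal F-\mathbb E\mathcal F\|_{L^p}=O(\sqrt M)$ for every $p$. Hence $\mathcal F-\mathbb E\mathcal F=o(M)$ in probability, simultaneously for all classes and for both ensembles.

Now replace the entries of $\phi$ outside $J$ by Gaussians. Since $\sum_i|X'_i|^3\le\eta$, Lindeberg's third-order expansion changes each moment $\mathbb EW^k$ by at most $C_{k,\beta}\eta$. We have $W\in[0,1]$, and $\log W$ is uniformly integrable. By polynomial approximation, the change in $\mathbb E\log W$ tends to zero with $\eta$, uniformly in $M$ and $\mu$. Perform this replacement in every row.

It remains to replace the vector $\Phi S$ by $GS$. The other columns are now Gaussian and independent of these vectors. By rotation invariance, the conditional mean of $\mathcal F$ depends on the vector only through its length. The two lengths differ by $O(1)$ in $L^2$, and $\max\|GX'\|=O(\sqrt M)$ in $L^2$. This step therefore changes $\mathbb E\mathcal F$ by $O(\sqrt M)$.

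Let $M\to\infty$, then $\eta\to0$, then $\beta\to\infty$, and finally let the mesh tend to zero. $\square$

## Appendix D: Proofs of the Corollaries

**Corollary 1.** The first statement follows from (1) and Theorem 1.

For the second, use the equal-dimension formulas with $\alpha=a\log N$, and let $N\to\infty$. The choice $t=N^{-1/2}$ gives
$$t\sqrt{N/\alpha}\to0,\qquad\psi(t)/\alpha\to1/(2a).$$
Conversely, an optimal $t$ satisfies $t\sqrt{N/\alpha}=O(1)$, so $\psi(t)/\alpha\ge1/(2a)-o(1)$. Hence $\sigma_\pm$ converge to the two solutions of $2\psi(r)=1/a$. The claim follows because
$$2\psi(\sqrt{1+\delta})=\delta-\log(1+\delta)<2\psi(\sqrt{1-\delta}).\qquad\square$$

**Corollary 2.** In (a), the error $Z$ has CP rank at most $2F$ and satisfies $\|\mathcal A(Z)\|\le2\eta$. Apply Theorem 1 at rank $2F$.

For (b), choose $Z\in\mathcal O_{2F}$ with $\|\mathcal A(Z)\|\le\sigma_-+\varepsilon$. Split its components to write
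$$\frac{2\eta}{\sigma_-+\varepsilon}Z=X_1-X_2,$$
where $X_1,X_2$ have rank $F$ and $\kappa=1$. The observation $y=\mathcal A(X_1+X_2)/2$ is within $\eta$ of both $\mathcal A(X_1)$ and $\mathcal A(X_2)$. Any output is at distance at least $\eta/(\sigma_-+\varepsilon)$ from $X_1$ or $X_2$.

For (6), take $t$ and $r$ from Proposition 2, so that $\sigma_-=r-\sum_n\sqrt{\gamma_n}t_n$. Let $\alpha\downarrow1$, and suppose $r\to r_0$ along a subsequence.

- If $r_0=1$, then (4), (7) and $\psi(x)\sim(x^{-1}-x)^2/4$ as $x\to1$ give $N=1$, a contradiction.
- If $0<r_0<1$, then (7) and $\pi_n<1$ give $\lim t_n<r_0$ for every $n$. This contradicts (4).

Thus $r\to0$, and (7) gives $t_n=\sqrt{\gamma_n}\,r(1+O(r^2))$. Substituting in (4),
$$(\alpha-1)\big(\log r+\tfrac12\big)=-\tfrac12(H+\log\alpha)+O(r^2).$$
In particular, $r$ is exponentially small in $1/(\alpha-1)$. It follows that
$$\log r=-\frac{H}{2(\alpha-1)}-1+o(1).$$
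Since $\sigma_-=r(1-\alpha^{-1}+O(r^2))$, this proves (6). $\square$
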